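\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\reg}{\mathrm{regret}_T}

\begin{document}
\title{The Minimax Regret of Client Subsampling\\ in Online Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online federated learning (OFL), $K$ clients receive streaming data for $T$ time steps, and communication is saved by sampling each client with probability $p$ per step. Kwon, Park and Hong bound the per-client regret for smooth convex losses by $O(\sqrt{T/p})$. We determine how far this can be improved. For every fixed $K\ge2$ and $p\ge1/T$, the dimension-free minimax regret is of order
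$\sqrt T+p^{-1}(pT)^{(K-1)/(3K-2)}$,
so the number of clients appears in the exponent. The smallest sampling rate that matches full participation is of order $T^{-K/(4K-2)}$. The lower bound holds even if sampled clients upload their entire histories. It is attained by a first-order method that uploads three vectors at a time. The full bounds match up to absolute constants in $K$, $p$, $T$, the smoothness, the comparator norm and the data-heterogeneity. For unequal sampling rates, they match up to logarithmic factors.
\end{abstract}

\begin{IEEEkeywords}
Online learning, federated learning, client subsampling, minimax regret, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

In federated learning (FL), a server trains a model on data that remain with many clients \cite{mcmahan}. Since uplink capacity is scarce, usually only a random subset of the clients reports in each round. In offline FL, memory reduces the resulting error. For example, SCAFFOLD \cite{scaffold} and FedVARP \cite{fedvarp} use stored gradients as proxies for absent clients. Such methods rely on each client having a fixed objective.

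In online FL (OFL) \cite{hong,mitra}, the data form arbitrary streams and every model is charged as soon as it is used. A sampled client can still report what it has seen since its last upload, but the report is late. This paper determines how much these late reports are worth.

\subsection{Related Works}

Our starting point is the work of Kwon, Park and Hong \cite{kwon}. They consider smooth convex losses on $\mathbb R^D$, sample client $k$ independently with probability $p_k$, and measure data-heterogeneity by the mean squared gradient $\sigma_{\rm diff}^2$ at the best model $\w_\star$. Their tuned per-client regret bound is $\|\w_\star\|\sigma_{\rm diff}\sqrt{\alpha T}$, with $\alpha=2$ for full participation and $\alpha=2/\min_kp_k$ for subsampling. By comparing upper bounds, they also conclude that periodic transmission is unnecessary. They give no lower bound.

Later analyses address other models. Patel et al.\ \cite{patel} show that collaboration does not help first-order learners that play local models against an adaptive adversary. Sahu et al.\ \cite{sahu} obtain gains from periodic averaging when temporal variation is mild. Liu et al.\ \cite{liu} give upper bounds for block updates with partial participation and stateful costs. Yang, Li and Zhang \cite{yang} give $\Theta(\sqrt{T/\delta})$ bounds for $\delta$-contractive compression, where the lower bound uses a channel that delivers each message with probability $\delta$. That lower bound concerns Lipschitz losses with decisions confined to a box. Our results show that it has no analogue in the setting of \cite{kwon}.

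Closest in spirit is the work of Kanade, Liu and Radunovi\'c \cite{kanade} on distributed experts. They observe that uploading cumulative payoffs might improve on label-efficient prediction \cite{cbls}, and rule this out for a class of perturbed-leader methods. In a second model, they use gains made inside a block to pay for block updates, an idea that we also use. To our knowledge, no earlier work identifies the minimax regret of the subsampling model of \cite{kwon}.

\subsection{Contributions}

\begin{itemize}
\item We prove a lower bound for all OFL methods and all sampling rates $p_1,\ldots,p_K$ (Theorem~\ref{th:lower}). In the hard streams, the local gradients mask one another. Their average is nearly hidden until every slow client has reported, which is why $K$ enters the exponent.
\item We give a method that attains the bound, up to an absolute constant for equal rates and up to logarithmic factors in general (Theorem~\ref{th:upper}). Each client computes one gradient per step and sends at most three vectors when sampled.
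\item We find the critical sampling rate. With the other parameters normalized, subsampling matches full participation exactly when $p$ is at least of order $\min\{1/K,\;K^{-1/2}T^{-K/(4K-2)}\}$. In this range, $\alpha=2/p$ can be replaced by an absolute constant.
\item We determine the minimax regret for every transmission period. This confirms, over all methods, the conclusion of \cite{kwon} that period one is best.
\end{itemize}

\subsection{Outline and Notations}

Section~\ref{sec:model} defines the model, and Section~\ref{sec:methods} describes the methods. Section~\ref{sec:analysis} contains the results, their consequences and the proofs. Section~\ref{sec:con} concludes.

{\bf Notations:} We write $[K]=\{1,\ldots,K\}$ and use the Euclidean norm. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. An empty product equals one.

\section{Online Federated Learning (OFL)}\label{sec:model}

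\subsection{Sequential Data Acquisition}

There are $K\ge2$ clients, ordered so that their sampling rates satisfy $0<p_1\le\cdots\le p_K\le1$. A \emph{stream} is a family of losses $f_{k,t}:\mathbb R^D\to\mathbb R$, for $k\in[K]$ and $t\in[T]$. It is fixed in advance and obeys no statistical assumption. At time step $t$:
\begin{itemize}
\item The server broadcasts a model $\w_t\in\mathbb R^D$ and any side information.
\item Every client $k$ observes $f_{k,t}$ and incurs the loss $f_{k,t}(\w_t)$.
\item Client $k$ joins the sampled set $\mathcal S_t$ with probability $p_k$, independently of everything else. The sampled clients send messages to the server.
\end{itemize}
A \emph{method} is any randomized rule for choosing the broadcasts and messages. A message may depend on all of its sender's data so far and on all broadcasts. Clients have no other means of communication.

\subsection{Online Optimization}

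Let $F_t=\frac1K\sum_kf_{k,t}$, and let $\w_\star$ minimize $\sum_tF_t$ over $\mathbb R^D$. The cumulative regret and the data-heterogeneity of \cite{kwon} are
\[
\reg=K\sum_{t=1}^T\big[F_t(\w_t)-F_t(\w_\star)\big],\qquad
\sigma_{\rm diff}^2=\frac1{KT}\sum_{k,t}\|\nabla f_{k,t}(\w_\star)\|^2 .
\]
We call $\reg/K$ the per-client regret.

\section{Methods}\label{sec:methods}

\subsection{Vanilla Method: OFedAvg}

OFedAvg \cite{kwon} performs the update $\w_{t+1}=\w_t-\frac\eta K\sum_{k\in\mathcal S_t}\nabla f_{k,t}(\w_t)/p_k$. The update is unbiased, but its sampling noise stays in the model forever. The method below uses this estimate only for the most recent gradients. Older gradients are estimated from sums that the clients report later.

\subsection{Proposed Method: OFedMS}

We call the method OFL with {\bf M}ulti-scale {\bf S}ums (OFedMS). Its parameters are powers of two $2\le W\le M$, a learning rate $\eta$, a positive probability vector $(\theta_m)$ on $\Mc=\{1,2,4,\ldots,M/2\}$, and a \emph{mode}, either joint or separate.

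Time is divided into blocks of $M$ steps. Block $b$ has an anchor $\z_b$, with $\z_1=\z_2=\mathbf 0$. Inside a block, we number the steps $0,\ldots,M-1$. An \emph{$m$-interval} is a set $I=\{im,\ldots,(i+1)m-1\}$, and $I^+$ denotes the $m$ steps that follow it. Define
\[
\g_{k,t}=\nabla f_{k,t}(\z_b),\qquad \G_{k,I}=\sum_{s\in I}\g_{k,s},
\]
and let $\g_t$ and $\G_I$ be their averages over the clients.

\vspace{0.1cm}
\noindent{\bf Estimators:} Let $q_k(m)=1-(1-p_k)^m$ and $Q(m)=\prod_kq_k(m)$. Let $\chi_{k,I}$ indicate that client $k$ is sampled at least once during $I^+$. The \emph{direct}, \emph{separate} and \emph{joint} estimators of $\G_I$, for an $m$-interval $I$, are
\[
\hat\G^{\rm dir}_I=\frac1K\sum_{s\in I}\sum_{k\in\mathcal S_s}\frac{\g_{k,s}}{p_k},\qquad
\hat\G^{\rm sep}_I=\frac1K\sum_k\frac{\chi_{k,I}\G_{k,I}}{q_k(m)},\qquad
\hat\G^{\rm joint}_I=\frac{\prod_k\chi_{k,I}}{Q(m)}\,\G_I .
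\]
All three are unbiased. The joint estimator is zero unless every client reports. In return, its variance depends only on the average $\G_I$, so local gradients that cancel add no noise. We write $\hat\G_I$ for the joint or separate estimator, according to the mode.

\vspace{0.1cm}
\noindent{\bf Partition of the past:} We cover older steps by longer intervals, as in the fast multipole method \cite{fmm}. Put $c_1(t)=t$ and $c_m(t)=m\max\{0,\lfloor t/m\rfloor-1\}$ for $m=2,4,\ldots,M$. Then $0=c_M(t)\le\cdots\le c_2(t)\le c_1(t)$. For $m\in\Mc$, let $\Ic_m(t)$ be the set of $m$-intervals that make up $[c_{2m}(t),c_m(t))$. Together these intervals partition $\{0,\ldots,t-1\}$.

If $i=\lfloor t/m\rfloor$, the members of $\Ic_m(t)$ have indices in $\{i-3,i-2,i-1\}$, and $i-1$ occurs only for $m=1$. Also $t-c_W(t)<2W$. Hence:
\begin{itemize}
\item[(P1)] $|\Ic_m(t)|\le3$, and each $m$-interval lies in $\Ic_m(t)$ for at most $3m$ values of $t$.
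\item[(P2)] If $m\ge2$ and $I\in\Ic_m(t)$, then $I^+$ ends before step $t$.
\item[(P3)] Each step is covered by an interval shorter than $W$ for at most $2W$ values of $t$.
\end{itemize}
For $s<t$, define the weight
\begin{equation}\label{eq:h}
h(s,t)=\eta\Big(3+\sum_{m\in\Mc}\theta_m\one\{\lfloor s/m\rfloor=\lfloor t/m\rfloor\}\Big)\le4\eta .
\end{equation}
If $I\in\Ic_m(t)$, then $t\notin I$. Since dyadic intervals are nested, $h(s,t)$ then has the same value for all $s\in I$. Denote it by $h(I,t)$.

\vspace{0.1cm}
\noindent{\bf i) Local update:} At the start of block $b$, the server draws $m_b\sim\theta$ independently and broadcasts $(\z_b,m_b)$. A client $k$ sampled at step $t$ sends $\g_{k,t}$, the sum $\G_{k,I}$ for the $m_b$-interval $I$ of this block with $t\in I^+$, and its gradient sum over block $b-1$. Sums that do not exist are omitted.

\vspace{0.1cm}
\noindent{\bf ii) Global update:} At step $t$ of block $b$, the server plays $\w_t=\z_b-\uv_t'-\uv_t''$, where
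\begin{equation}\label{eq:play}
\uv'_t=\sum_{m<W}\sum_{I\in\Ic_m(t)}h(I,t)\hat\G^{\rm dir}_I,\qquad
\uv''_t=\frac{\one\{m_b\ge W\}}{\theta_{m_b}}\sum_{I\in\Ic_{m_b}(t)}h(I,t)\hat\G_I .
\end{equation}
Sums over $m$ always range over $\Mc$. By (P2), the server can compute both vectors. Let $\G_b$ be the sum of $\g_t$ over block $b$, and let $\hat\G_b$ be its separate estimator. At the end of block $b+1$, the server sets
\begin{equation}\label{eq:anchor}
\z_{b+2}=\z_{b+1}-\eta\hat\G_b .
\end{equation}

\begin{algorithm}
\caption{Proposed Method: OFedMS}
\begin{algorithmic}[1]
\State {\bf Input:} $W$, $M$, $\eta$, $\theta$ and the mode. Set $\z_1=\z_2=\mathbf0$.
\For{blocks $b=1,2,\ldots$}
\State The server draws $m_b\sim\theta$ and broadcasts $(\z_b,m_b)$.
\For{$t=0,\ldots,M-1$}
\State The server broadcasts $\w_t=\z_b-\uv'_t-\uv''_t$, using \eqref{eq:play}.
\State Every client computes $\g_{k,t}$ and updates its running sums.
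\State The sampled clients upload their (at most three) vectors.
\EndFor
\State If $b\ge2$, the server sets $\z_{b+1}=\z_b-\eta\hat\G_{b-1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:analysis}

\subsection{Main Results}

We use the assumptions of \cite{kwon}, with known bounds on the two quantities in its regret bound. Gradients need not be bounded.

\vspace{0.1cm}
\noindent{\bf Assumption 1.} Every $f_{k,t}$ is convex and $\beta$-smooth.

\noindent{\bf Assumption 2.} There is a minimizer $\w_\star$ with $\|\w_\star\|\le R$ and $\sigma_{\rm diff}\le\sigma$.

\begin{definition}
The dimension-free minimax regret is
\[
V=\sup_D\;\inf_{\rm methods}\;\sup_{\rm streams}\;\E[\reg]/K,
\]
where the streams satisfy Assumptions 1 and 2. We put $S=\sigma^2T/(\beta R)^2$, $N=p_1S/K$, and
\[
\Phi=\begin{cases}\sqrt N,&N\le1,\\[2pt]
\displaystyle\max_{j\in[K]}\Big(\prod_{k=2}^j\frac{Np_1}{p_k}\Big)^{1/(3j-2)},&N>1,\end{cases}
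\qquad\quad
\Psi=1+\frac1{Kp_1}+\sqrt S+\frac\Phi{p_1}.
\]
\end{definition}

\begin{theorem}\label{th:lower}
If $T\ge1/p_1$, then
\[
V\gtrsim\beta R^2\min\{T,\Psi\}.
\]
The bound holds for quadratic losses in dimension at most $T$, and even for methods that know all the sets $\mathcal S_t$ in advance.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:pf1}.
\end{IEEEproof}

\begin{theorem}\label{th:upper}
Let $\Lambda=2+\ln(K/p_1)$. Under Assumptions 1 and 2, OFedMS with parameters depending only on $\beta,R,\sigma,T$ and the rates satisfies
\[
\E[\reg]/K\lesssim\beta R^2\big(\Psi+\Lambda^3\Phi/p_1\big).
\]
If all rates are equal, or if $N\le1$, the right-hand side can be replaced by $\beta R^2\Psi$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:pf2}.
\end{IEEEproof}

The constant model $\mathbf0$ has per-client regret at most $\beta R^2T/2$, because $\sum_tF_t$ is $\beta T$-smooth and is minimized at $\w_\star$. The two theorems therefore give the following.

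\begin{corollary}\label{cor:equal}
If $p_k=p\ge1/T$ for all $k$, then, with $N=p\sigma^2T/(K\beta^2R^2)$,
\[
V\asymp\min\Big\{\beta R^2T,\;\;R\sigma\sqrt T+\beta R^2\Big(1+\frac1{Kp}\Big)+\frac{\beta R^2}p\min\big\{N^{\frac12},\,N^{\frac{K-1}{3K-2}}\big\}\Big\}.
\]
\end{corollary}

\begin{table}[h]
\caption{Per-client regret for $\beta=R=\sigma=1$, fixed $K\ge2$ and $p_k=p\ge1/T$}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c||c||c}
\hline
Method & Regret & Expected uplink vectors per step\\ \hline
FedOGD \cite{kwon} & $O(\sqrt T)$ & $K$\\
OFedAvg \cite{kwon} & $O(\sqrt{T/p})$ & $pK$\\
OFedMS & $O\big(\sqrt T+p^{-1}(pT)^{(K-1)/(3K-2)}\big)$ & at most $3pK$\\
Any method with rate $p$ & $\Omega\big(\sqrt T+p^{-1}(pT)^{(K-1)/(3K-2)}\big)$ & unrestricted\\ \hline
\end{tabular}
\end{table}

\subsection{Optimization of Intermittent Transmission}

\subsubsection{The critical sampling rate}

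\begin{corollary}
Let $\beta=R=\sigma=1$ and $p_k=p\ge1/T$. Put $p_0=K^{-1/2}T^{-K/(4K-2)}$. Then
\[
V\asymp\sqrt T\Big(1+\min\big\{(Kp)^{-1/2},\;(p_0/p)^{\frac{2K-1}{3K-2}}\big\}\Big).
\]
In particular, $V\lesssim\sqrt T$ if and only if $p\gtrsim\min\{1/K,p_0\}$.
\end{corollary}
\begin{IEEEproof}
Here $N=pT/K\ge1/K$, so $1/(Kp)\le\Phi/p\le\sqrt{T/(Kp)}\le T$. Corollary~\ref{cor:equal} gives $V\asymp\sqrt T+\Phi/p$. Substitute for $N$ and use $K^{-(K-1)/(2K-1)}\asymp K^{-1/2}$.
\end{IEEEproof}

For $K=2,3,4$, the critical rates are of order $T^{-1/3}$, $T^{-3/10}$ and $T^{-2/7}$. The exponent tends to $-1/4$ as $K$ grows. At $p=T^{-1/3}$, the bound of \cite{kwon} is of order $T^{2/3}$. The minimax regret at this rate is of order $T^{1/2}$ for two clients and $T^{1/2+1/42}$ for three.

For unequal rates, the smallest rate alone does not determine the regret. Fix $K$ and $\beta=R=\sigma=1$. Let $j$ clients have rate $p\ge1/T$ and the others rate one. Up to logarithmic factors, $V$ is then of order $\sqrt T+p^{-1}(pT)^{(j-1)/(3j-2)}$. Indeed, if the maximum defining $\Phi$ is attained beyond $j$, Lemma~\ref{lem:window} below gives $\Phi^3\le Np$, and hence $\Phi/p\le\sqrt T$. Thus the exponent is set by the number of stragglers.

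\subsubsection{Periodic transmission}

With period $L$, clients are sampled only at the steps $L,2L,\ldots$ Let $V_L(T)$ be the corresponding minimax regret, and suppose that $L$ divides $T$.

\begin{corollary}
We have $V_L(T)=L\,V_1(T/L)$. In particular, let $p_k=p$, $\gamma=p/L\ge1/T$ and $N_\gamma=\gamma S/K$. Then
\[
V_L(T)\asymp\beta R^2\min\Big\{T,\;L+\sqrt{LS}+\frac1{K\gamma}+\frac1\gamma\min\big\{N_\gamma^{\frac12},N_\gamma^{\frac{K-1}{3K-2}}\big\}\Big\}.
\]
For a fixed upload frequency $\gamma$, the choice $L=1$ is therefore optimal up to an absolute constant.
\end{corollary}
\begin{IEEEproof}
Average each client's losses over each period. This gives a stream of length $T/L$ that satisfies both assumptions, by Jensen's inequality. Running a period-one method on it shows that $V_L(T)\le LV_1(T/L)$.

Conversely, take a stream of length $T/L$, repeat each loss $L$ times, and simulate a period-$L$ method. Its $L$ models in a period depend only on earlier uploads, so a period-one method can play their average. Convexity gives $LV_1(T/L)\le V_L(T)$. The formula now follows from Corollary~\ref{cor:equal}.
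\end{IEEEproof}

\subsection{Proof of Main Theorems}

Replacing each loss $f(\w)$ by $f(R\w)/(\beta R^2)$ leaves $S$ unchanged and divides the regret by $\beta R^2$. We therefore assume $\beta=R=1$, so that $S=\sigma^2T$. We begin with two supporting lemmas. The first identifies the time scale at which the two bounds meet.

\begin{lemma}\label{lem:window}
Let $N>1$, let $j$ attain the maximum defining $\Phi$, and put $W_\star=\Phi^3/(Np_1)$. Then $p_kW_\star\le1$ for $2\le k\le j$, and
\[
\prod_{k=2}^jp_kW_\star=\prod_{k=2}^K\min\{1,p_kW_\star\}=\frac1\Phi .
\]
\end{lemma}
\begin{IEEEproof}
For each $i\in[K]$,
\[
\prod_{k=2}^ip_kW_\star=\frac{\Phi^{3i-3}}{\prod_{k=2}^i(Np_1/p_k)}\ge\frac1\Phi,
\]
with equality at $i=j$. So $j$ minimizes the partial products of the nondecreasing sequence $(p_kW_\star)_{k\ge2}$. Its terms are therefore at most one up to index $j$, and at least one afterwards.
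\end{IEEEproof}

The second lemma uses the classical squared-cosine density, which has bounded support and finite Fisher information.

\begin{lemma}\label{lem:mask}
Let $\xi$ be a uniform sign. Let $Z$ be independent of $\xi$, with density $\tau^{-1}\cos^2(\pi z/(2\tau))$ on $[-\tau,\tau]$. For every $d\ge0$,
\[
\E\big[(\E[\xi\mid d\xi-Z])^2\big]\le\pi^2d^2/\tau^2 .
\]
\end{lemma}
\begin{IEEEproof}
The square root $\varphi$ of the density is even and absolutely continuous on $\mathbb R$, with $\int(\varphi')^2=\pi^2/(4\tau^2)$. Given $\xi=\pm1$, the observation has density $P_\pm=\varphi(\cdot\mp d)^2$. The left-hand side equals
\[
\int\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le(2d)^2\int(\varphi')^2 .
\]
The first step uses $(\sqrt{P_+}+\sqrt{P_-})^2\le2(P_++P_-)$, and the second is the Cauchy--Schwarz inequality.
\end{IEEEproof}

\subsubsection{Proof of Theorem 1}\label{sec:pf1}

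It suffices to prove $V\gtrsim\min\{T,\psi\}$ for each of the four summands $\psi$ of $\Psi$. We use random streams, independent of the sampling and of the method's random seeds. Every realization will satisfy both assumptions, so a lower bound on the average regret is a lower bound on $V$.

\vspace{0.1cm}
{\bf (a) The terms $1$ and $1/(Kp_1)$.} Let $D=1$ and let $\xi$ be a uniform sign. If all losses equal $\frac12(w-\xi)^2$, then $\sigma_{\rm diff}=0$. The first step costs at least $1/2$ in expectation, and no step has negative regret. So $V\ge1/2$.

Next, give this loss only to client 1, and give zero losses to the others. The server knows nothing about $\xi$ until client 1 is sampled. Since $T\ge1/p_1$,
\[
V\ge\frac1{2K}\sum_{t=1}^T(1-p_1)^{t-1}\ge\frac{1-1/e}{2Kp_1}.
\]
The remaining terms vanish if $\sigma=0$, so assume $\sigma>0$.

\vspace{0.1cm}
{\bf (b) A family of quadratic streams.} We repeat losses over windows, as in lower bounds for delayed feedback \cite{wo}. Fix an integer $1\le W\le T$ and a number $0<U\le T/4$. Put
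\[
n=\lfloor T/W\rfloor,\quad \mu=U/W,\quad \kappa=\min\{\mu,\tfrac12\},\quad \lambda=(\mu-\kappa)/n,\quad a=\mu/\sqrt n .
\]
Since $n\ge T/(2W)$, we have $\lambda\le1/2$ and $a^2\le2U^2/(WT)$.

Let $D=n$, and split the first $nW$ steps into $n$ windows of length $W$. Window $i$ has a uniform sign $\xi_i$ and random numbers $X_{k,i}$ with $\frac1K\sum_kX_{k,i}=a\xi_i$. These variables are independent across windows. For $t$ in window $i$, set
\[
f_{k,t}(\w)=-X_{k,i}\,w(i)+\frac\kappa2w(i)^2+\frac\lambda2\|\w\|^2,
\]
where $w(i)$ is the $i$-th coordinate. Losses after step $nW$ are zero. All losses are convex and $1$-smooth, and
\[
\sum_tF_t(\w)=W\sum_{i=1}^n\Big(-a\xi_iw(i)+\frac\mu2w(i)^2\Big).
\]
The minimizer is $w_\star(i)=\xi_i/\sqrt n$. It has norm one, and the minimum value is $-U/2$. At $\w_\star$, the quadratic part of each loss has a gradient of norm at most $\kappa/\sqrt n+\lambda\le a$. Hence
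\begin{equation}\label{eq:sig}
\sigma_{\rm diff}\le a+\max_i\Big(\frac1K\sum_kX_{k,i}^2\Big)^{1/2}.
\end{equation}

Suppose that the models played in window $i$ are measurable with respect to a $\sigma$-field $\mathcal F_i$, and that $\E[(\E[\xi_i\mid\mathcal F_i])^2]\le\varepsilon$ for all $i$. Condition on $\mathcal F_i$, drop the term in $\lambda$, and minimize over $w(i)$. This gives $\E F_t(\w_t)\ge-a^2\varepsilon/(2\kappa)$. Since $nWa^2=U\mu$ and $\mu/\kappa=\max\{1,2U/W\}$,
\begin{equation}\label{eq:base}
\frac{\E[\reg]}K\ge\frac U2\Big(1-\varepsilon\max\Big\{1,\frac{2U}W\Big\}\Big).
\end{equation}

\vspace{0.1cm}
{\bf (c) The term $\sqrt S$.} Take $W=1$, $U=\min\{\sqrt S/2,T/4\}$ and $X_{k,i}=a\xi_i$. Then $a=U/\sqrt T\le\sigma/2$, so \eqref{eq:sig} gives $\sigma_{\rm diff}\le\sigma$. Each model is chosen before the current sign is seen, so we may take $\varepsilon=0$. Thus $V\ge U/2$.

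\vspace{0.1cm}
{\bf (d) The term $\Phi/p_1$.} Put $\bar\Phi=\max\{1,\Phi\}$. If $\Phi>1$, take $j\ge2$ and $W_0=W_\star$ from Lemma~\ref{lem:window}. If $\Phi\le1$, then $\Phi^2\le N$, and we take $j=1$ and $W_0=1/p_1$. In both cases,
\begin{equation}\label{eq:w0}
p_jW_0\le1,\qquad\prod_{k=2}^jp_kW_0=\frac1{\bar\Phi},\qquad\Phi^2\bar\Phi\le Np_1W_0 .
\end{equation}
If $W_0<8$, then $(\Phi/p_1)^2\le8S/K$, and part (c) suffices. Otherwise, apply part (b) with
\[
W=\lfloor W_0/8\rfloor\ge W_0/16,\qquad U=\min\{\Phi/(100p_1),\,T/4\}.
\]
Note that $W\le1/p_1\le T$. Put $\tau=\sigma\sqrt K/5$ and $\rho=(Ka/\tau)^2$. By \eqref{eq:w0},
\begin{equation}\label{eq:rho}
\rho\le\frac{50KU^2}{WS}=\frac{50p_1U^2}{WN}\le\frac{0.08\,\Phi^2}{Np_1W_0}\le\frac{0.08}{\bar\Phi}.
\end{equation}

We hide each sign with masks that cancel in the sum, as in secure aggregation \cite{bonawitz}. Here the masks must fit within the heterogeneity budget, so they hide the sign only partly. For $2\le k\le j$, draw independent variables $Z_{k,i}$ from the density of Lemma~\ref{lem:mask}, with $\tau_k=2^{2-k}\tau$ in place of $\tau$. Set
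\[
X_{1,i}=Ka\xi_i-\sum_{k=2}^jZ_{k,i},\qquad X_{k,i}=Z_{k,i}\ \ (2\le k\le j),\qquad X_{k,i}=0\ \ (k>j).
\]
By \eqref{eq:rho}, $Ka\le\tau$. So $|X_{1,i}|\le3\tau$ and $\sum_kX_{k,i}^2\le11\tau^2$. Then \eqref{eq:sig} gives $\sigma_{\rm diff}\le(1+\sqrt{11})\sigma/5\le\sigma$ for every realization.

Let $\mathcal O_i$ be the set of clients sampled at least once in window $i$. Let $\mathcal F_i$ be generated by all random seeds, all sampled sets, the data of earlier windows, and $(X_{k,i})_{k\in\mathcal O_i}$. By induction over the steps, every message and model in window $i$ is $\mathcal F_i$-measurable. Client $k$ lies in $\mathcal O_i$ with probability at most $p_kW$, which is at most $1/8$ for $k\le j$. We condition on $\mathcal O_i$ and distinguish three cases.
\begin{itemize}
\item Client 1 is missing from $\mathcal O_i$. Then the observations are independent of $\xi_i$, and its conditional mean is zero.
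\item Clients $1,\ldots,j$ all lie in $\mathcal O_i$. This has probability at most $\prod_{k=1}^jp_kW\le p_1W/\bar\Phi$. The squared conditional mean is at most one.
\item The first missing client is some $k\in\{2,\ldots,j\}$. This has probability at most $p_1W8^{2-k}$. Reveal all masks except $Z_{k,i}$, which can only increase the second moment of the conditional mean. The only information about $\xi_i$ is then $Ka\xi_i-Z_{k,i}$. By Lemma~\ref{lem:mask}, that second moment is at most $\pi^2\rho\,4^{k-2}$.
\end{itemize}
Summing over the cases and using \eqref{eq:rho},
\[
\E\big[(\E[\xi_i\mid\mathcal F_i])^2\big]\le p_1W\Big(\frac1{\bar\Phi}+2\pi^2\rho\Big)\le\frac{3p_1W}{\bar\Phi}=:\varepsilon .
\]
Finally, $p_1\max\{W,2U\}\le\max\{1/8,\Phi/50\}\le\bar\Phi/8$. So $\varepsilon\max\{1,2U/W\}\le3/8$, and \eqref{eq:base} gives $V\ge U/4$. This proves Theorem~\ref{th:lower}.

\subsubsection{Proof of Theorem 2}\label{sec:pf2}

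We first bound the regret for arbitrary parameters, and then tune them. Let $A_m=1/Q(m)$ if the mode is joint and $m\ge W$, and let $A_m=1$ otherwise. Let
\begin{equation}\label{eq:B}
B_m=\frac1{q_1(m)}-1\le\frac1{e^{p_1m}-1}\le\frac1{p_1m}.
\end{equation}
Put $J=\sum_{m\ge W}m^2B_m/\theta_m$ in separate mode and $J=0$ in joint mode. Define
\[
\Gamma=\max_{m\in\Mc}\frac{mA_m}{\theta_m^2},\qquad
\nu=\frac1K\Big(\frac{W/p_1+J}M+MB_M\Big).
\]

\begin{lemma}\label{lem:master}
Suppose that $\Gamma\le C_0M$ and $\nu\le C_0M$, where $C_0\ge1$. Then OFedMS with $\eta=1/(288C_0M)$ satisfies
\[
\E[\reg]/K\le144C_0M+(2+\nu)S/M .
\]
\end{lemma}
\begin{IEEEproof}
Pad the last block with zero losses. For the analysis, let the sampling continue for one further block.

\emph{Step 1: inside a block.} Fix block $b$ and condition on everything before it. The anchor $\z_b$ is then fixed. Since the stream is fixed in advance, so are all gradients $\g_{k,t}$ of this block. Define
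\[
H_b=\frac1K\sum_{k,t}\|\g_{k,t}\|^2,\qquad \Ec_m=\sum_{m\text{-intervals }I}\|\G_I\|^2,
\]
with sums restricted to the block. Note that $\Ec_1\le H_b$.

Let $\uv_t=\uv_t'+\uv_t''$. By unbiasedness, $\E\uv_t=\sum_{s<t}h(s,t)\g_s$. Expanding the squares $\|\G_I\|^2$ and using \eqref{eq:h},
\begin{equation}\label{eq:gain}
\sum_t\langle\g_t,\E\uv_t\rangle=\frac{3\eta}2\|\G_b\|^2+\frac\eta2\sum_m\theta_m\Ec_m-2\eta\Ec_1 .
\end{equation}
The first term will pay for the delay in the anchors. The second will pay for most of the second moment of $\uv_t$, which we now bound.

By the Cauchy--Schwarz inequality with weights $\theta_m$, together with (P1) and $h\le4\eta$,
\[
\sum_t\|\E\uv_t'\|^2\le\sum_t\sum_{m<W}\frac{48\eta^2}{\theta_m}\sum_{I\in\Ic_m(t)}\|\G_I\|^2\le144\eta^2\sum_{m<W}\frac{m\Ec_m}{\theta_m}.
\]
By (P3) and the independence of the sampling indicators,
\[
\sum_t\E\|\uv_t'-\E\uv_t'\|^2\le\frac{32\eta^2W}{Kp_1}H_b .
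\]
For an $m$-interval $I$, we have
\begin{equation}\label{eq:mom}
\E\|\hat\G_I^{\rm joint}\|^2=\frac{\|\G_I\|^2}{Q(m)},\qquad
\E\|\hat\G_I^{\rm sep}\|^2\le\|\G_I\|^2+\frac{mB_m}{K^2}\sum_k\sum_{s\in I}\|\g_{k,s}\|^2 .
\end{equation}
The second bound uses independence across clients and $\|\G_{k,I}\|^2\le m\sum_{s\in I}\|\g_{k,s}\|^2$. Averaging over $m_b$ and using (P1) again,
\[
\sum_t\E\|\uv_t''\|^2\le\sum_t\sum_{m\ge W}\frac{48\eta^2}{\theta_m}\sum_{I\in\Ic_m(t)}\E\|\hat\G_I\|^2\le144\eta^2\Big(\sum_{m\ge W}\frac{mA_m\Ec_m}{\theta_m}+\frac JKH_b\Big).
\]
Now $\frac12\|\uv_t\|^2\le\|\uv_t'\|^2+\|\uv_t''\|^2$ and $mA_m/\theta_m\le\Gamma\theta_m$. Also $144\eta\Gamma\le1/2$ and $144\eta\le1/M$. Therefore
\[
\frac12\sum_t\E\|\uv_t\|^2\le\frac\eta2\sum_m\theta_m\Ec_m+\eta\,\frac{W/p_1+J}{KM}H_b .
\]
Smoothness gives $F_t(\w_t)\le F_t(\z_b)-\langle\g_t,\uv_t\rangle+\frac12\|\uv_t\|^2$. Together with \eqref{eq:gain}, this yields
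\begin{equation}\label{eq:inner}
\E\sum_{t\text{ in block }b}\big[F_t(\w_t)-F_t(\z_b)\big]\le-\frac{3\eta}2\|\G_b\|^2+\eta\Big(2+\frac{W/p_1+J}{KM}\Big)H_b .
\end{equation}

\emph{Step 2: the anchors.} From now on, expectations are unconditional. Given the history through block $b$, the anchor $\z_{b+1}$ is fixed and $\hat\G_b$ has mean $\G_b$. Expand $\|\z_{b+2}-\w_\star\|^2$ using \eqref{eq:anchor}, sum over $b$, and apply \eqref{eq:mom} with $m=M$:
\[
\sum_b\E\langle\G_b,\z_{b+1}-\w_\star\rangle\le\frac1{2\eta}+\frac\eta2\sum_b\E\Big[\|\G_b\|^2+\frac{MB_M}KH_b\Big].
\]
For $b\ge2$, we have $\z_b-\z_{b+1}=\eta\hat\G_{b-1}$. Given the history before block $b$, the vector $\G_b$ is fixed and $\hat\G_{b-1}$ has mean $\G_{b-1}$. So
\[
\E\langle\G_b,\z_b-\z_{b+1}\rangle=\eta\,\E\langle\G_b,\G_{b-1}\rangle\le\frac\eta2\E\big[\|\G_b\|^2+\|\G_{b-1}\|^2\big].
\]
Since $\z_1=\z_2$, we conclude that
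\begin{equation}\label{eq:outer}
\sum_b\E\langle\G_b,\z_b-\w_\star\rangle\le\frac1{2\eta}+\sum_b\E\Big[\frac{3\eta}2\|\G_b\|^2+\frac{\eta MB_M}{2K}H_b\Big].
\end{equation}

\emph{Step 3: combining the bounds.} Every convex $1$-smooth function $f$ on $\mathbb R^D$ satisfies
\[
f(\z)-f(\vv)\le\langle\nabla f(\z),\z-\vv\rangle-\tfrac12\|\nabla f(\z)-\nabla f(\vv)\|^2
\]
for all $\z,\vv$ \cite[Theorem 2.1.5]{nesterov}. Apply this to each $f_{k,t}$, with its anchor as $\z$ and with $\vv=\w_\star$. Let $\Delta=\frac1K\sum_{k,t}\|\g_{k,t}-\nabla f_{k,t}(\w_\star)\|^2$, summed over the whole stream. When we add \eqref{eq:inner} and \eqref{eq:outer}, the terms in $\|\G_b\|^2$ cancel, and
\[
\frac{\E[\reg]}K\le\frac1{2\eta}+\eta(2+\nu)\,\E\sum_bH_b-\frac12\E\Delta .
\]
Finally, $\sum_bH_b\le2\Delta+2S$ and $\eta(2+\nu)\le1/144$. So the coefficient of $\E\Delta$ is negative, and the lemma follows.
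\end{IEEEproof}

We now choose the parameters. In cases (a)--(c) below, $M$ is the smallest power of two that is at least $2\Psi$. In case (d), we replace $\Psi$ by $\Psi+\Lambda^3\Phi/p_1$ in this definition. In all cases $S\le M^2$. By Lemma~\ref{lem:master}, with $C_0$ a sufficiently large absolute constant, it is enough to verify
\begin{equation}\label{eq:goal}
\Gamma\lesssim M,\qquad\nu\lesssim M,\qquad\nu S\lesssim M^2 .
\end{equation}
In joint mode, we always take $\theta_m\propto\sqrt{mA_m}$. Then, using \eqref{eq:B} and $W\le M$,
\begin{equation}\label{eq:joint}
\Gamma=\Big(\sum_m\sqrt{mA_m}\Big)^2,\qquad\nu\le\frac2{Kp_1}\le M .
\end{equation}
We will also use $\sum_{m\in\Mc}\sqrt m<3\sqrt M$.

\vspace{0.1cm}
{\bf (a) Arbitrary rates, $N\le1$.} Use joint mode with $W=M$. Every $A_m$ equals one, so $\Gamma\le9M$. Also $\nu S\le2S/(Kp_1)=2(\Phi/p_1)^2\le M^2$.

\vspace{0.1cm}
For the next two cases, let all rates equal $p$ and let $N>1$. Then $\Phi=N^{(K-1)/(3K-2)}$ and $M\ge2\Phi/p\ge2/p$. Put
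\[
x=\frac1{pM}\le\frac1{2\Phi},\qquad y=x^{1/(K-1)}\in[x,1).
\]
We will show that
\begin{equation}\label{eq:goal2}
\Gamma\lesssim M,\qquad\nu\lesssim1+\frac{xy}{Kp}.
\end{equation}
This implies \eqref{eq:goal}, because $1/(Kp)\le M$ and
\[
\frac{xy}{Kp}\,S=M^2Nx^3y=M^2Nx^{(3K-2)/(K-1)}\le M^2 .
\]
By \eqref{eq:B}, $MB_M\le6M/(pM)^3=6x^2/p\le6xy/p$. So only $\Gamma$ and $(W/p+J)/M$ remain to be bounded.

\vspace{0.1cm}
{\bf (b) Equal rates, $N>1$, $y\ge1/4$.} Use separate mode. Let $W$ be the smallest power of two that is at least $2/p$, so that $2\le W\le M$ and $W<4/p$. Take
\[
\theta_m\propto\sqrt{m/M}+(W/m)\one\{m\ge W\}.
\]
The normalizing sum is less than $5$, so $\Gamma\le25M$. From $B_m\le24/(pm)^4$,
\[
J\le\frac5W\sum_{m\ge W}\frac{24}{p^4m}\le\frac{240}{p^4W^2}\le\frac{60}{p^2}.
\]
Thus $(W/p+J)/M\le64x/p\le256xy/p$, and \eqref{eq:goal2} holds.

\vspace{0.1cm}
{\bf (c) Equal rates, $N>1$, $y<1/4$.} Use joint mode. Let $W$ be the smallest power of two that is at least $\max\{2,2y/p\}$. Then $W\le M$ and $W\le2+4y/p$, so $W/(pM)=xW\le1+4xy/p$.

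To bound $\Gamma$, note that $A_m\le(1+1/(pm))^K$ by \eqref{eq:B}. We split the sum in \eqref{eq:joint} into three ranges.
\begin{itemize}
\item If $m<W$ or $m>K/p$, then $A_m\le e$. These terms sum to $O(\sqrt M)$.
\item If $W\le m\le1/p$, then
\[
mA_m\le\frac2p\Big(\frac2{pm}\Big)^{K-1}\le\frac2{p\,y^{K-1}}\Big(\frac Wm\Big)^{K-1}\le2M\,\frac Wm .
\]
The last step uses $K\ge2$. The square roots are dominated by a geometric series with sum $O(\sqrt M)$.
\item If $1/p<m\le K/p$, then $A_m\le2^K$. These terms sum to $O(\sqrt{2^KK/p})$. This is $O(\sqrt M)$, since $2^KK\le2\cdot4^{K-1}\le2/x=2pM$.
\end{itemize}
Hence \eqref{eq:goal2} holds.

\vspace{0.1cm}
{\bf (d) Arbitrary rates, $N>1$.} Use joint mode, and take $W_\star$ from Lemma~\ref{lem:window}. Let $W$ be the smallest power of two that is at least $\max\{2,W_\star\ln K\}$, or $M$ if that is smaller. Then $W\le2+2\Lambda W_\star$.

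Consider $m\in\Mc$ with $m\ge W$. Then $W<M$, so $m\ge W_\star\ln K$. By concavity of $z\mapsto1-K^{-z}$,
\[
q_k(m)\ge1-K^{-p_kW_\star}\ge(1-1/K)\min\{1,p_kW_\star\}.
\]
Lemma~\ref{lem:window} gives $\prod_{k\ge2}q_k(m)\ge1/(e\Phi)$. With \eqref{eq:B}, we obtain $mA_m\le e\Phi(m+1/p_1)$. There are $O(\Lambda)$ powers of two with $m\le(\ln K)/p_1$, and for these $mA_m\le e\Lambda\Phi/p_1$. For larger $m$, we have $Q(m)\ge(1-1/K)^K\ge1/4$. Therefore
\[
\Gamma\lesssim M+\Lambda^3\Phi/p_1\lesssim M .
\]
Next, $z/(e^z-1)\le e^{-z/2}$ for $z>0$, and $p_1M\ge2\Lambda$. So $MB_M\le e^{-\Lambda}/p_1\le1$. It follows that $\nu\le2+2\Lambda W_\star/(Kp_1M)$, and
\[
\nu S\le2S+\frac{2\Lambda W_\star N}{p_1^2M}=2S+\frac{2\Lambda\Phi^3}{p_1^3M}\lesssim M^2 .
\]
Together with \eqref{eq:joint}, this verifies \eqref{eq:goal} and proves Theorem~\ref{th:upper}.

\section{Conclusion}\label{sec:con}

We determined the minimax regret of OFL with independent client subsampling, up to absolute constants for equal rates and up to logarithmic factors for arbitrary rates. Two additional vectors per upload reduce the factor $p^{-1/2}$ in the bound of \cite{kwon} to an additive term. For fixed $K$, this term is of order $p^{-1}(pT)^{(K-1)/(3K-2)}$, and no amount of client memory or message length improves the resulting regret. The results concern streams fixed in advance, known problem parameters and unquantized messages, and the lower bound uses a dimension that grows with $T$. We have not determined the rate in fixed dimension or the exact logarithmic factors for unequal rates.

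\end{document}
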